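# Pose Graph Estimation under Arbitrarily Large Lie-Theoretic Noise: Optimal Accuracy Beyond the Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pose graph optimization (PGO) often models noise as the exponential of a Gaussian vector in the Lie algebra. With $d$ measurements per pose, errors are then expected to decay as $d^{-1/2}$. We show that the model permits much more. For 2D poses on any connected graph with $N$ vertices and $M$ edges, the minimax mean relative pose error has order exactly $N/M$, with constants that do not deteriorate as the noise grows without bound. For 3D poses at any fixed noise level, the optimal rates are $d^{-1}$ for translations and $d^{-2}$ for rotations. For bounded 2D maps at fixed noise, we give a polynomial-time algorithm that attains the optimal rate on every graph up to logarithmic factors. In contrast, every critical point of the usual maximum likelihood objective has error at least of order $(d\log d)^{-1/2}$.

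## I. Introduction

PGO recovers a set of poses from noisy relative measurements. A standard noise model draws a Gaussian vector in the Lie algebra and applies the exponential map [2]–[4]. Warke, Ramos, Ganesh, Brink and Hale [1] adopt it on planar unit dual quaternions (PUDQs) and allow the covariances to be anisotropic and arbitrarily large. They minimize a weighted least-squares objective, which they identify with the negative log-likelihood. Cramér–Rao theory suggests that no estimator can do much better.

However, the planar exponential map sends every twist whose angle is a nonzero multiple of $2\pi$ to the identity, whatever its translational part. A measurement whose noise makes almost a full turn is therefore almost exact in all three coordinates. As a result, an error below $\epsilon$ has probability of order $\epsilon$ rather than $\epsilon^3$. Least squares makes no use of this.

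We therefore ask how accurately a pose graph can be estimated in this model when large uncertainties are taken literally. Our contributions are as follows.

- We determine the minimax error up to constants on every connected graph, in 2D and 3D. In 2D the result is uniform over arbitrarily large noise (Theorem 1).
- For bounded 2D maps at fixed noise, we attain this error in polynomial time up to logarithmic factors, with no initial guess (Theorem 2).
- We prove that the objective of [1] cannot attain it (Theorem 3), and that increasing the noise can reduce the optimal error by an arbitrarily large factor (Corollary 1).

The nearest earlier work falls into two groups. The first concerns accuracy. Cramér–Rao bounds for synchronization and PGO are studied in [5]–[7], the last under Lie-algebra Gaussian noise. For smooth noise densities, the bound in [5] is proportional to effective resistance, which gives the square-root law. The minimax rates of [8] for additive Gaussian noise obey the same law. Recovery guarantees for dual quaternion synchronization appear in [9].

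The second group concerns the density. Falorsi et al. [10] sum it over all branches of the exponential map, and the pole that we exploit is visible in their formulas. Other treatments avoid it by restricting the support [11]. It is classical that singular densities can speed up estimation [12]. We know of no earlier determination of the resulting rates for rigid motions, even for a single unknown pose.

Sections II and III set up the problem. Section IV describes two estimators, Section V analyzes them, Section VI compares them with least squares, and Section VII concludes.

## II. Preliminaries

### A. Rigid motions and the exponential map

Let $n\in\{2,3\}$. Elements of $\mathrm{SE}(n)$ compose by $(R,t)(R',t')=(RR',t+Rt')$. A twist $\eta=(\omega,v)$ has exponential

$$\exp\eta=(e^{\omega},V(\omega)v),\qquad V(\omega)=\int_0^1e^{s\omega}\,ds,$$

where $e^\omega$ is the rotation with angle ($n=2$) or rotation vector ($n=3$) $\omega$. We write $\log$ for the principal inverse.

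For $n=2$ we write poses as pairs $(u,t)$ of complex numbers with $|u|=1$. Then

$$V(\omega)=\frac{e^{\mathrm i\omega}-1}{\mathrm i\omega},\qquad \exp\big(\omega(1,a)\big)=\big(e^{\mathrm i\omega},-\mathrm i(e^{\mathrm i\omega}-1)a\big). \tag{1}$$

The second expression is $2\pi$-periodic in $\omega$. For $n=3$, $V(\omega)$ fixes $\omega$ and acts on $\omega^\perp$ as the planar factor with angle $|\omega|$.

The PUDQs $\pm\mathbf x$ encode the same element of $\mathrm{SE}(2)$, and we identify them. The tangent coordinates of [1] are half of ours, which only rescales the covariances.

We measure errors in the left-invariant metric

$$\rho\big((R,t),(R',t')\big)=\|R-R'\|^{1/(n-1)}+|t-t'|,$$

where $\|\cdot\|$ is the operator norm. Note the square root on the rotation error in 3D.

### B. Hellinger distance

For laws $P,Q$ with densities $p,q$, let $H(P,Q)=\|\sqrt p-\sqrt q\|_2$. This distance dominates total variation and does not increase when data are discarded. Its square is subadditive over independent observations, and $H\ge\sqrt{P(S)}-\sqrt{Q(S)}$ for every event $S$.

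If $p=f(a)\gamma_a(t)$ and $q=f'(a)\gamma'_a(t)$ are factored into marginals and conditionals, the triangle inequality gives, for each $a$,

$$\int(\sqrt p-\sqrt q)^2dt\le2(\sqrt f-\sqrt{f'})^2+2fH^2(\gamma_a,\gamma'_a). \tag{2}$$

### C. Pose graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $N\ge2$ vertices, $M$ oriented edges and degrees $d_i$. Parallel edges are allowed and loops are not. For poses $x=(x_i)$ and $e=(i,j)$, put $x_e=x_i^{-1}x_j$. We identify configurations that differ by a global rigid motion, so that

$$\mathcal L(x,y)=\sum_{e\in\mathcal E}\rho(x_e,y_e)$$

is a metric. The mean relative pose error (RPE) is $\mathcal L/M$.

## III. Problem Formulation

As in [1], we observe independent measurements

$$z_e=x_e\nu_e,\qquad\nu_e=\exp\eta_e,\qquad\eta_e\sim\mathcal N(0,\Sigma_e),$$

with known covariances. Fix $\kappa\ge1$ and suppose that

$$\kappa^{-1}\sigma_e^2I\preceq\Sigma_e\preceq\kappa\sigma_e^2I.$$

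We say that the noise is *fixed* if every $\sigma_e=1$. Since $\kappa$ is arbitrary, this covers any given noise level and correlation. The noise is *admissible* if it is fixed, or if $n=2$ and the $\sigma_e\ge1$ are arbitrary.

Fix a sensor range $D\ge1$, and let $\mathcal P$ be the set of configurations with $|t_i-t_j|\le D$ on every edge. The map itself may be arbitrarily large. Throughout, $c,C>0$ and implied constants depend only on $\kappa$ and $D$.

**Problem 1.** For admissible noise, determine the order of

$$\mathcal R^\star=\inf_{\hat x}\ \sup_{x\in\mathcal P}\ \frac1M\,\mathbb E\,\mathcal L(\hat x,x),$$

and find estimators that attain it.

## IV. Algorithm Description

### A. An optimal estimator

The first estimator is a tournament in the manner of Le Cam and Birgé [13], [14], using a test statistic of Baraud and Birgé [15]. Let $\mathcal S\subset\mathcal P$ be a maximal set with pairwise $\mathcal L$-distances at least $N$. It is finite by Lemma 2 below. Let $p_{y,e}$ be the density of $z_e$ under $y$. With the convention $0/0=0$, define

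$$T(y,y')=\sum_e\frac{\sqrt{p_{y,e}}-\sqrt{p_{y',e}}}{\sqrt{p_{y,e}}+\sqrt{p_{y',e}}}(z_e).$$

The estimate is a minimizer over $y\in\mathcal S$ of

$$\operatorname{rad}(y)=\max\{\mathcal L(y,y'):y'\in\mathcal S,\ T(y,y')\le0\}. \tag{3}$$

### B. A polynomial-time estimator

Here $n=2$, the noise is fixed, and $M$ exceeds a large constant. Put $\tau=\lceil\log^4M\rceil$ and $p=\tau^{-7}$. A *piece* is a subgraph whose normalized Laplacian has second eigenvalue at least $\lambda=c/\log^2M$. Within a piece, $d_i$ is the degree in that piece, $W$ is the lazy random walk matrix, and

$$\Gamma=\tfrac12\sum_{k=0}^{\tau-1}W^k.$$

On each piece we start from an eigenvector [16] and then use only residuals in a shrinking window, in the spirit of graduated non-convexity [17].

The computation runs in rounds. Each round draws every edge independently with probability $p$. A drawn edge is *fresh* if no earlier round drew it. Given messages $m_{ie}$ from edges to their endpoints, let

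$$\operatorname{Av}(m)_i=\frac1{pd_i}\sum_{e\ni i,\ e\text{ fresh}}m_{ie}.$$

Write $z_e=(\tilde u_e,\tilde t_e)$, and let $(\bar u_e,\bar t_e)$ be the entrywise mean of $\nu_e$, so that $\bar u_e\in[c,1]$. For $e=(i,j)$, the variables $w_{je}=\tilde u_e/\bar u_e$ and $w_{ie}=\tilde u_e^{-1}/\bar u_e$ have means $u_j/u_i$ and $u_i/u_j$.

Fix a smooth even function $\chi\ge0$ supported in $[-1,1]$ with integral $1$, and let $\Psi(y)=\chi(|y|)y$ on $\mathbb R^3$. With $\varphi_e$ the density of $\eta_e$ and $\zeta=(1,a)$, define

$$J_e=\sum_{k\ne0}\int_{\mathbb R^2}\frac{(2\pi k)^2\varphi_e(2\pi k\zeta)}{|\zeta|}\Big(I-\frac{\zeta\zeta^\top}{|\zeta|^2}\Big)da. \tag{4}$$

> **Algorithm 1: Estimation on one piece**
>
> **Input:** A piece with minimum degree at least $d\ge\tau^{20}$.
>
> 1. In one round, form the Hermitian matrix with entries $(p\sqrt{d_id_j})^{-1}\sum w_{ie}$, summing over fresh edges joining $i$ and $j$. Let $\hat u_i$ be the phases of the entries of a top eigenvector.
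> 2. For $\tau$ rounds, set $\hat u\leftarrow\frac12\hat u+\frac12\operatorname{Av}(m)$, where $m_{ie}=w_{ie}\hat u_j$ and $j$ is the other endpoint of $e$. Then normalize each $\hat u_i$.
> 3. In one round, set $\hat t=\Gamma\operatorname{Av}(m)$, where $m_{je}=-m_{ie}=\hat u_i\tilde t_e-\hat u_j\bar t_e$ for $e=(i,j)$. Put $\hat x_i=(\hat u_i,\hat t_i)$ and $\delta=C_0\tau^{-4}$, with $C_0$ a large constant.
> 4. While $\delta\ge\tau^{14}/d$, run one round with
> $$m_{je}=-m_{ie}=\operatorname{Ad}_{\hat x_j}J_e^{-1}\Psi\Big(\frac{\log(\hat x_e^{-1}z_e)}{\tau^2\delta}\Big),\qquad e=(i,j).$$
> Set $\hat\xi=\Gamma\operatorname{Av}(m)$, update $\hat x_i\leftarrow\exp(\hat\xi_i)\hat x_i$, and halve $\delta$.

To combine the pieces, we use Räcke's theorem [19] in the spanning tree form of Andersen and Feige [20, Sections 4.5 and 5]:

**(R)** *In a connected graph one can sample, in polynomial time, a spanning tree such that for every edge $f$, the expected number of edges whose tree path contains $f$ is $O(\log^2(2N))$.*

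Parallel edges are handled by treating multiplicity as capacity and choosing a copy uniformly.

> **Algorithm 2: Estimation on any graph**
>
> 1. While $M'>0$ edges remain, extract pieces from them by Lemma 4 and put $d=M'/(4N)$. If $d\ge\tau^{20}$, run Algorithm 1 on each piece and let $\hat z_e$ be $\hat x_e$ with its translation projected onto the disc of radius $D$. Otherwise let $\hat z_e=1$ on the pieces. Remove their edges.
> 2. Sample a tree by (R), and return the poses obtained by composing the $\hat z_e$ along it.

## V. Accuracy Analysis

### A. The optimal rate

Our solution of Problem 1 rests on three facts:

1. Squared Hellinger distance is comparable to $\rho$.
2. Balls for $\mathcal L$ have dimension $O(N)$.
3. The tests $T$ tolerate approximation of the truth.

Let $P$ be the law of one $\nu_e$, and $gP$ the law of $g\nu_e$.

**Lemma 1.** *For admissible noise and $\rho(1,g)\le2+2D$,*

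$$c\,\rho(1,g)\le H^2(P,gP)\le C\rho(1,g).$$

*Proof:* See Appendix A for $n=2$ and Appendix B for $n=3$. ∎

In a regular model, $H^2$ would be quadratic in the displacement. The square root in 3D arises as follows. A twist with angle $2\pi+s$ produces a rotation by $s$, and its translation reveals the axis to accuracy about $s$. The rotation vector is then confined to within about $s^2$ of a known line.

**Lemma 2.** *For $0<\epsilon\le1$, an $\mathcal L$-ball of radius $r$ contains at most $(C/\epsilon)^{CN}$ points with pairwise distances at least $\epsilon r$.*

*Proof:* Let $x$ be the center, with $x_i=(R_i,t_i)$. Write $y_i=g_ix_i$ with $g_i=(A_i,b_i)$. For $e=(i,j)$, define the linear map

$$K_eg=\big(A_j-A_i,\ (A_j-A_i)t_j+b_j-b_i\big).$$

If $K_eg=(B,w)$, then

$$x_e^{-1}y_e=(I+R_j^\top A_i^\top BR_j,\ R_j^\top A_i^\top w).$$

Put $[B,w]=\|B\|^{1/(n-1)}+|w|$ and $[Kg]=\sum_e[K_eg]$. It follows that $\mathcal L(x,y)=[Kg]$, and that $\rho(y_e,y'_e)=[A_i^\top K_eg-A_i'^\top K_eg']$ for a second configuration $y'$.

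Partition $\mathrm{SO}(n)$ into at most $(C/\epsilon)^6$ cells of diameter at most $(\epsilon/2)^2$. If $y,y'$ lie in the ball and $A_i,A'_i$ share a cell for every $i$, then

$$\mathcal L(y,y')\le[Kg-Kg']+\epsilon r/2.$$

For each assignment of cells, our points therefore give $\epsilon r/2$-separated vectors in the range of $K$, which has dimension at most $12N$.

The function $[\cdot]$ is subadditive and satisfies $[s\,\cdot]\le\sqrt s\,[\cdot]$ for $s\in[0,1]$. The open balls of radius $\epsilon r/4$ about these vectors are disjoint and lie in the centered open ball of radius $2r$. Each contains a translate of that ball scaled by $(\epsilon/8)^2$. Comparing volumes bounds their number by $(8/\epsilon)^{24N}$. ∎

The next lemma is of the type proved in [15]. We include its short proof.

**Lemma 3.** *For densities $p,q,s$, let $\psi=(\sqrt p-\sqrt q)/(\sqrt p+\sqrt q)$. Then*

$$\mathbb E_s\psi\ge\tfrac14H^2(p,q)-H^2(s,p),\qquad\mathbb E_s\psi^2\le2H^2(p,q)+2H^2(s,p).$$

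*Proof:* Put $a=\sqrt p-\sqrt q$, $m=(\sqrt p+\sqrt q)/2$ and $b=\sqrt s-m$. Since $\int m^2\psi=0$, $2m\psi=a$ and $|\psi|\le1$,

$$\mathbb E_s\psi\ge\langle a,b\rangle-\|b\|_2^2=\tfrac14\|a\|_2^2-\|\sqrt s-\sqrt p\|_2^2.$$

The second bound follows from $s\le2p+2(\sqrt s-\sqrt p)^2$ and $p\psi^2\le a^2$. ∎

**Theorem 1.** *For $n\in\{2,3\}$, every connected graph and all admissible noise,*

$$c\,\frac NM\le\mathcal R^\star\le C\,\frac NM.$$

*The estimator (3) attains the upper bound. The lower bound holds separately for each of the two terms of $\rho$.*

*Proof:* Let $x$ be the truth, and choose $x'\in\mathcal S$ with $\mathcal L(x,x')\le N$. Let $y\in\mathcal S$ satisfy $\ell=\mathcal L(x',y)\ge k_0N$, where $k_0$ is a large constant. By Lemmas 1 and 3, $T(x',y)$ has mean at least $c\ell$ and variance at most $C\ell$. Its summands are independent and bounded by $1$, so Bernstein's inequality gives

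$$\mathbb P\big(T(x',y)\le0\big)\le e^{-c\ell}.$$

Summing over shells with Lemma 2, and enlarging $k_0$ if necessary, we obtain

$$\mathbb E\operatorname{rad}(x')\le k_0N+N\sum_{k\ge k_0}(k+1)\big(C(k+1)\big)^{CN}e^{-ckN}\le CN.$$

Since $T$ is antisymmetric, $\mathcal L(\hat x,x')\le\max\{\operatorname{rad}(\hat x),\operatorname{rad}(x')\}=\operatorname{rad}(x')$. This proves the upper bound.

For the lower bound, choose $g_i$ with $\rho(1,g_i)=a/d_i$, where $a$ is a small constant. Take them either all translations along one axis or all rotations about one axis. Draw the $x_i$ independently and uniformly from $\{1,g_i\}$.

Condition on all poses except $x_i$. Its two values change each incident $x_e$ by exactly $a/d_i$. By Lemma 1, the two data laws have $H^2\le Ca\le1/4$, so their total variation distance is at most $1/2$. Every estimator therefore has expected error at least $a/(4d_i)$ on each edge at $i$, in the relevant term of $\rho$. Summing over incidences gives $2\,\mathbb E\mathcal L\ge aN/4$. ∎

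In 3D, Markov's inequality shows that, in expectation, 90% of the edges have translation error $O(N/M)$ and rotation error $O\big((N/M)^2\big)$.

### B. Convergence of Algorithm 2

We begin with a standard expander decomposition; compare [18].

**Lemma 4.** *From any $M'\le M$ edges one can extract, in polynomial time, vertex-disjoint pieces of minimum degree at least $M'/(4N)$ that together contain at least $M'/2$ edges.*

*Proof:* Repeat two operations until neither applies. First, delete any vertex of degree below $M'/(4N)$. In total this loses at most $M'/4$ edges.

Second, split any part whose second eigenvalue is below $\lambda$. Cheeger's inequality supplies a cut with at most $\sqrt{2\lambda}\operatorname{vol}(S)$ edges, where $S$ is the side of smaller volume. Each edge end lies on the smaller side at most $\log_2(2M')$ times. Splitting thus loses at most $2M'\sqrt{2\lambda}\log_2(2M')\le M'/4$ edges. ∎

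Algorithm 1 uses at most $2\tau$ rounds. The following lemma controls one of them.

**Lemma 5.** *Suppose that, given the earlier rounds, there are targets $\mu_{ie}$ with $|\mu_{ie}|\le a$. Suppose that every edge not yet drawn satisfies $|\mathbb Em_{ie}-\mu_{ie}|\le\beta$ and $\mathbb E|m_{ie}|^k\le k!\,C^k\vartheta$ for $k\ge2$. Then, except with probability $CMe^{-\tau}$, every $i$ satisfies*

$$\Big|\operatorname{Av}(m)_i-\frac1{d_i}\sum_{e\ni i}\mu_{ie}\Big|\le\beta+\frac{4a}{\tau^6}+C\sqrt{\frac{\vartheta\tau^8}d}+\frac{C\tau^8}d.$$

*Proof:* By Chernoff's bound, at most $4\tau pd_i$ edges at $i$ are ever drawn, except with probability $e^{-\tau}$. The first two terms then bound the error in the conditional mean. Measurements on undrawn edges are independent of the earlier rounds. Bernstein's inequality therefore bounds the fluctuation of the sum by $C(\sqrt{pd_i\vartheta\tau}+\tau)$, except with probability $Ce^{-\tau}$. Divide by $pd_i$ and take a union bound. ∎

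The next lemma is the source of the fast rate. As the window shrinks, its variance tends to zero while its mean response to a pose error stays of order one.

**Lemma 6.** *We have $J_e\succeq cI$. For $|h|\le r\le c$, the bounded variable $Y=\Psi\big(\log(\exp(h)\nu_e)/r\big)$ satisfies*

$$\mathbb P(Y\ne0)\le Cr,\qquad\mathbb EY=J_eh+O\big(r|h|+|h|^2/r\big).$$

*Proof:* See Appendix C. ∎

**Lemma 7.** *Suppose all true positions lie within distance $D$ of one another. With probability at least $1-1/M$, Algorithm 1 achieves $\rho(\hat x_e,x_e)\le C\tau^{14}/d$ on every edge of its piece.*

*Proof:* Each bound below fails with probability $O(Me^{-\tau})$, and we use $O(\tau)$ of them. We may apply a global rigid motion to the truth at any stage.

Let $\langle\xi\rangle$ denote the degree-weighted mean. The spectral gap gives

$$\|W^\tau\xi-\langle\xi\rangle\|_\infty\le\sqrt{2M}(1-\lambda/2)^\tau\|\xi\|_\infty\le\tau^{-5}\|\xi\|_\infty. \tag{5}$$

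Targets of the form $\mu_{ie}=\xi_i-\xi_j$ have averages $2(I-W)\xi$, and $2\Gamma(I-W)=I-W^\tau$. If $\epsilon$ denotes the bound in Lemma 5, such targets therefore give

$$\|\Gamma\operatorname{Av}(m)-\xi+\langle\xi\rangle\|_\infty\le\tau\epsilon+\tau^{-5}\|\xi\|_\infty. \tag{6}$$

*Step 1.* The expected matrix is the normalized adjacency matrix conjugated by $\operatorname{diag}(u_i)$. Its top eigenvector is $(\sqrt{d_i}\,u_i)$, and its gap is at least $1/\tau$.

The matrix Bernstein inequality [21] bounds a sum of independent centered Hermitian matrices $X_e$ by $C(\sqrt{s\tau}+b\tau)$, except with probability $2Ne^{-\tau}$, if $\|X_e\|\le b$ and $\|\sum\mathbb EX_e^2\|\le s$. Here $b,s\le C/(pd)$, so the deviation is $O(\tau^{-6})$. By the Davis–Kahan theorem, the unit eigenvector has error $O(\tau^{-5})$ up to phase. Taking entrywise phases at most doubles the weighted error. After rotating the truth, $\langle\hat u/u\rangle=1+O(\tau^{-5})$.

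*Step 2.* Put $q=\hat u/u$. While $\|q\|_\infty\le2$, Lemma 5 applies with $\mu_{ie}=u_iq_j$, $\beta=0$ and $a,\vartheta\le C$. Each round thus replaces $q$ by $Wq+O(\tau^{-6})$ in sup norm. The bound $\|q\|_\infty\le2$ persists for $\tau$ rounds, and (5) gives $\|\hat u-u\|_\infty\le C\tau^{-5}$.

*Step 3.* Translate the truth so that $\langle t\rangle=0$. The messages have sub-Gaussian tails, targets $t_i-t_j$ and bias $O(\tau^{-5})$. By (6), $\|\hat t-t\|_\infty\le C\tau^{-4}$. For suitable $C_0$, it follows that

$$x_i=\exp(\xi_i)\hat x_i,\qquad\|\xi\|_\infty\le\delta. \tag{7}$$

*Step 4.* Assume (7). The $\hat x_i$ remain bounded, since their successive corrections are $O(\delta)$ and $\delta$ decreases geometrically. We have $\hat x_e^{-1}z_e=\exp(h_e)\nu_e$, where

$$\exp h_e=\hat x_j^{-1}\exp(-\xi_i)\exp(\xi_j)\hat x_j,\qquad h_e=\operatorname{Ad}_{\hat x_j}^{-1}(\xi_j-\xi_i)+O(\delta^2).$$

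Apply Lemma 6 with $r=\tau^2\delta\le C\tau^{-2}$. It shows that Lemma 5 holds for the targets $\xi_i-\xi_j$, with $a=2\delta$, $\beta=C\delta\tau^{-2}$ and $\vartheta=C\tau^2\delta$. Since $\delta\ge\tau^{14}/d$, the resulting bound is $O(\delta\tau^{-2})$. Then (6) gives $\hat\xi=\xi-\langle\xi\rangle+O(\delta/\tau)$.

Move the truth by $\exp(-\langle\xi\rangle)$. The new errors are

$$\log\big(\exp(-\langle\xi\rangle)\exp(\xi_i)\exp(-\hat\xi_i)\big)=O(\delta/\tau+\delta^2),$$

which is at most $\delta/2$ in norm. Thus (7) holds until $\delta<\tau^{14}/d$. ∎

**Theorem 2.** *Let $n=2$, let the noise be fixed, and suppose all true positions lie within distance $D$ of one another. On every connected graph, Algorithm 2 runs in polynomial time and satisfies*

$$\frac1M\,\mathbb E\,\mathcal L(\hat x,x)\le C\,\frac NM\,(\log2M)^{O(1)}.$$

*Proof:* For bounded $M$, returning identity poses suffices. Otherwise, consider one pass of step 1. Each removed edge has $\mathbb E\rho(\hat z_e,x_e)\le C\tau^{20}/d+C/M$. This follows from Lemma 7 if $d\ge\tau^{20}$, and is trivial if not. The pass therefore contributes at most $CN\tau^{20}$ in total, and there are at most $1+\log_2M$ passes.

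Place one true pose at the origin. For $f=(i,j)$, write $\hat z_f=x_i^{-1}g_fx_j$. Conjugation by a true pose increases $\rho(1,\cdot)$ by a factor of at most $1+D$. Moreover, $\rho(1,\cdot)$ is subadditive and invariant under inversion. The true poses cancel in products along a path, so

$$\rho(\hat x_e,x_e)\le(1+D)^2\sum_{f\text{ on the tree path of }e}\rho(\hat z_f,x_f).$$

The tree is independent of the data. By (R), $\mathbb E\mathcal L\le CN\tau^{20}\log^3M$.

Every step takes polynomial time, since the eigenvectors and the Gaussian integrals $\bar u_e,\bar t_e,J_e$ are needed only to accuracy $\tau^{-6}$. ∎

The proof gives the exponent $83$, which we have not tried to reduce.

## VI. Comparison with Least Squares

In our coordinates, the objective of [1] is

$$\mathcal F(y)=\sum_ef_e(z_e^{-1}y_e),\qquad f_e(g)=\tfrac12\|\log g\|^2_{\Sigma_e^{-1}}.$$

**Theorem 3.** *Let $n=2$ and let the noise be fixed. Suppose an estimator always satisfies $|\nabla_{t_i}\mathcal F(\hat x)|\le c$ at every vertex other than an anchor $o$. Then, for every true configuration,*

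$$\mathbb E\,\mathcal L(\hat x,x)\ge c\sum_{i\ne o}\sqrt{\frac{d_i}{\log(2d_i)}}.$$

*On a $d$-regular graph its mean RPE is thus at least $c/\sqrt{d\log(2d)}$, whereas $\mathcal R^\star\le C/d$.*

*Proof:* We have $\log(e^{\mathrm i\theta},t)=(\theta,t/V(\theta))$ and $V(-\pi)=-V(\pi)$. Hence $f_e$ agrees at $\theta=\pm\pi$, which is the continuity noted in [1]. It is a quadratic polynomial in $t$ with Hessian $\succeq cI$, and its coefficients are Lipschitz on the circle.

Translate a pose $y_i$ in its own frame. The gradient of $\mathcal F$ with respect to this translation is $\sum_{e\ni i}G_e(y)$. Here $G_e$ equals $\nabla_tf_e(z_e^{-1}y_e)$ times a unit complex number. That number is $-\tilde u_e$ if $e$ leaves $i$, and the inverse rotation of $z_e^{-1}y_e$ if $e$ enters $i$. Since $z_e^{-1}x_e=\exp(-\eta_e)$,

$$|G_e(y)-G_e(x)|\le C(1+|\eta_e|)\,\rho(y_e,x_e). \tag{8}$$

Given the noise angles $\omega_e$, the $G_e(x)$ are independent Gaussian vectors. Those with $|\omega_e|\le\pi$ have covariance $\succeq cI$. The expected number of such edges at $i$ is at least $cd_i$, so with probability bounded below there are at least $cd_i/2$ of them. Consequently,

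$$\Big|\sum_{e\ni i}G_e(x)\Big|\ge c_1\sqrt{d_i}$$

with probability at least some $c_2>0$.

Except with probability $c_2/2$, we also have $\max_{e\ni i}|\eta_e|\le C\sqrt{\log(2d_i)}$. If the gradient tolerance is at most $c_1/2$, then on both events (8) forces

$$\sum_{e\ni i}\rho(\hat x_e,x_e)\ge c\sqrt{d_i/\log(2d_i)}.$$

Take expectations and sum over $i\ne o$. ∎

Theorem 3 covers global minimizers of $\mathcal F$ and every point meeting the stopping rule of [1] with a small tolerance. Its proof also applies to the chordal objective of SE-Sync [22] with weights bounded above and below.

**Corollary 1.** *Let $n=2$, let the graph be $d$-regular, and let $\Sigma_e=\sigma^2I$. Then*

$$\mathcal R^\star\le\frac Cd\quad\text{if }\sigma\ge1,\qquad\qquad\mathcal R^\star\ge\frac{c\,\sigma}{\sqrt d}\quad\text{if }\sigma^2\le\frac1{\log(8d)}.$$

*Proof:* The first bound is Theorem 1. For the second, let $g$ be a translation of length $\epsilon$, and reveal the noise angle. If $|\omega|\le\pi$, the translation noise is Gaussian with covariance $\succeq c\sigma^2I$. The complementary event has probability at most $2(8d)^{-4}$. By (2),

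$$H^2(P,gP)\le C\epsilon^2/\sigma^2+8(8d)^{-4}.$$

Repeat the lower bound argument of Theorem 1 with $\epsilon=c\sigma/\sqrt d$. ∎

**Remark 1.** If all planar noise angles have standard deviation at most $s$, none exceeds $\pi$ in magnitude with probability at least $1-2Me^{-\pi^2/(2s^2)}$. With accurate heading sensors, the gain therefore requires astronomically many measurements. Our results concern the large-noise regime that [1] admits, and they do not contradict its experiments.

## VII. Conclusion

Under Lie-theoretic Gaussian noise, the optimal mean RPE has order $N/M$ on every connected graph, with 3D rotation errors entering through their square roots. In 2D this rate survives arbitrarily large noise, and least squares misses it. Corollary 1 also shows that a larger covariance in this model need not describe a worse sensor, which matters when the model is used for high-noise benchmarks. Polynomial-time attainment remains open in 3D, for maps of unbounded diameter, and uniformly in the noise level.

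## Appendix A: Hellinger Bounds in Two Dimensions

We drop the edge index. Given $\omega$, write $v=B\omega+Z$, where $Z$ is a centered Gaussian independent of $\omega$. Then $\|B\|\le\kappa$, and $\operatorname{Cov}Z$ obeys the same eigenvalue bounds as $\Sigma$. In either dimension, for invertible $V$,

$$H^2(m+VZ,\ m'+V'Z)\le C\Big(\frac{|V^{-1}(m'-m)|^2}{\sigma^2}+\|V^{-1}V'-I\|^2\Big). \tag{9}$$

When the right side is small, this follows from the Gaussian relative entropy formula. Otherwise it is trivial.

### A. Lower bound

Put $\zeta=(1,\mathrm it/(e^{\mathrm i\theta}-1))$ and $\omega_k=\theta+2\pi k$. By (1), the preimages of $(e^{\mathrm i\theta},t)$ are the twists $\omega_k\zeta$. Changing variables as in [10] gives the density

$$p(\theta,t)=\frac1{|e^{\mathrm i\theta}-1|^2}\sum_{k\in\mathbb Z}\omega_k^2\,\varphi(\omega_k\zeta). \tag{10}$$

The objective $\mathcal F$ retains only the Gaussian factor with $k=0$. The remaining terms diverge as $\theta\to0$ with $\zeta$ fixed.

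Let $\ell=\sqrt\kappa\,\sigma/|\zeta|$. A lattice sum is bounded by a constant times the integral plus the total variation, so

$$\sum_k\omega_k^2\varphi(\omega_k\zeta)\le\frac C{\sigma^3}\sum_k\omega_k^2e^{-\omega_k^2/(2\ell^2)}\le\frac{C(\ell^3+\ell^2)}{\sigma^3}\le\frac C{|\zeta|^2}.$$

Consequently,

$$p(g)\le C/\rho(1,g)^2. \tag{11}$$

Let $S_r$ be the $\rho$-ball of radius $r\le1$ about the identity. Suppose $|v|\le\sigma$ and $|\omega-2\pi k|\le r/2$ for an integer $k\in[\sigma,2\sigma]$. Then $\exp\eta\in S_r$ by (1). These twists have volume at least $cr\sigma^3$ and density at least $c\sigma^{-3}$. Hence $P(S_r)\ge cr$.

Now put $\epsilon=\rho(1,g)$ and $r=a\epsilon$, with $a$ a small constant. The ball $g^{-1}S_r$ has volume $O(r^3)$ and lies at distance at least $\epsilon/2$ from the identity. By (11), $gP(S_r)\le Ca^2r$. Thus $H\ge\sqrt{cr}-\sqrt{Ca^2r}$, which gives $H^2\ge c\epsilon$.

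### B. Upper bound

Write $g=(e^{\mathrm i\alpha},b)$ with $|\alpha|\le\min\{\pi,2\epsilon\}$. It suffices to compare the unwrapped laws of $(\omega,t)$ and $(\omega+\alpha,e^{\mathrm i\alpha}t+b)$. Their angular marginals have $H^2\le C\alpha^2\le C\epsilon$.

At a common angle $\omega$, the conditional translations have the form in (9), with

$$m=-\mathrm i(e^{\mathrm i\omega}-1)B,\qquad m'=-\mathrm i(e^{\mathrm i\omega}-e^{\mathrm i\alpha})B+b,\qquad\frac{V'}V=\frac{e^{\mathrm i\omega}-e^{\mathrm i\alpha}}{e^{\mathrm i\omega}-1}\cdot\frac\omega{\omega-\alpha}.$$

Put $s=|e^{\mathrm i\omega}-1|\le|\omega|$. Then $|m'-m|\le C\epsilon$ and $|V^{-1}|=|\omega|/s$. If $s\ge4\epsilon$, we also have $|V'/V-1|\le C\epsilon/s$. For all $\omega$, the conditional $H^2$ is therefore at most

$$C(1+\omega^2/\sigma^2)\min\{1,\epsilon^2/s^2\}.$$

The density of $\omega$ times $1+\omega^2/\sigma^2$ is at most $C\sigma^{-1}e^{-c\omega^2/\sigma^2}$. Its $2\pi$-periodization is bounded uniformly for $\sigma\ge1$. By (2),

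$$H^2(P,gP)\le C\epsilon+C\int_{-\pi}^{\pi}\min\{1,\epsilon^2/\theta^2\}\,d\theta\le C\epsilon.$$

## Appendix B: Hellinger Bounds in Three Dimensions

Write $g=(Q,b)$ with $Q=e^a$ and $|a|\le\pi$, and put $\epsilon=\rho(1,g)$. Then $|a|\le C\epsilon^2$ and $|b|\le\epsilon$.

### A. Lower bound

Suppose that $H^2/\epsilon\to0$ along a sequence of admissible pairs $(\Sigma,g)$. Pass to a convergent subsequence. The law $gP$ depends continuously on $(\Sigma,g)$ in total variation, so the limit satisfies $gP=P$.

The rotational density, which is the sum over $k$ of (12) below, is essentially unbounded near the identity and nowhere else. This forces $Q=I$ in the limit. No probability law is invariant under a nonzero translation, so also $b=0$. Thus $\epsilon\to0$.

Along the sequence, choose $r$ with $\max\{H^2,\epsilon^{3/2}\}\ll r\ll\epsilon$. Define

$$S=\{(e^y,t):|y|\le r,\ |y\times t|\le r^2\}.$$

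For $|\omega|>\pi$, write $\omega=(2\pi k+s)l$ with $k\ge1$, $|s|\le\pi$ and $|l|=1$. Then

$$\nu=\big(e^{sl},\ (l\cdot v)l+t_\perp\big),\qquad|t_\perp|\le|s||v|.$$

The joint density of $(k,s,l,v)$ is at most $Ce^{-c(k^2+|v|^2)}$, and is at least $c$ when $k=1$ and $|v|\le1$. The event $\{k=1,\ |s|\le r,\ |v|\le1\}$ implies $\nu\in S$. Hence $P(S)\ge cr$.

Now suppose $g\nu=(e^{y'},t')\in S$. Since $|a|\le r$, the rotation angle of $\nu$ is at most $2r$. The case $|\omega|\le\pi$ thus has probability $O(r^3)$. In the other case $|s|\le2r$, and

$$y'=sl+a+O(r^2),\qquad t'=(l\cdot v)l+b+O(r|v|).$$

Since $|a\times b|\le C\epsilon^3\le r^2$, the condition $|y'\times t'|\le r^2$ implies

$$\Big|l\times\Big(\frac sr\,\frac br-(l\cdot v)\frac a{r^2}\Big)\Big|\le C(1+|v|).$$

The quantity $A=\max\{|b|/r,|a|/r^2\}$ tends to infinity. Along a subsequence, $(b/r,a/r^2)/A$ converges to some $(b_*,a_*)\ne0$. The vector $l\times(s'b_*-(l\cdot v)a_*)$ is nonzero for almost every $(s',l,v)$. Substituting $s=rs'$ with $|s'|\le2$ and applying dominated convergence gives $gP(S)=o(r)$. Hence $H^2\ge cr$, contradicting the choice of $r$.

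### B. Upper bound

We may assume that $\epsilon$ is small. Write $\omega=\omega_k(y)=(1+2\pi k/|y|)y$, with $0<|y|<\pi$ and $k\in\mathbb Z$, and reveal $k$ as extra data. With respect to Haar measure and counting measure, $(e^y,k)$ has density

$$f_k(y)=\frac{\varphi_\omega(\omega)\,|\omega|^2}{2-2\cos|y|}, \tag{12}$$

where $\varphi_\omega$ is the density of $\omega$. Put $s=|y|$ and $L=1+|k|$. The pair $(s,k)$ has density at most $Ce^{-ck^2}$.

Let $p,q$ be the densities of $(\nu,k)$ and $(g\nu,k)$. It suffices to bound $\int(\sqrt p-\sqrt q)_+^2$, since the other part of $H^2$ is the same integral for $g^{-1}$. The region $s\notin[\epsilon,\pi-\epsilon]$ contributes at most its $p$-probability, which is $O(\epsilon)$.

On the remaining region, put $y'=\log(Q^{-1}e^y)$ and $\omega'=\omega_k(y')$. Then $|y'-y|\le C\epsilon^2$. Differentiating $\omega_k$ and (12), and using $s\le|\omega|\le CL$, gives

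$$|\omega'-\omega|\le\frac{CL\epsilon^2}s\le CL\epsilon,\qquad\Big|\log\frac{f_k(y')}{f_k(y)}\Big|\le CL^2\epsilon.$$

The conditional translations have the form in (9), with

$$V=V(\omega),\qquad V'=QV(\omega'),\qquad m=VB\omega,\qquad m'=V'B\omega'+b.$$

The map $V(\cdot)$ is bounded and Lipschitz, and $\|V^{-1}\|\le CL/s$. The conditional $H^2$ is therefore at most $CL^6\epsilon^2/s^2$.

The marginal term in (2) is at most $Cf_k(y)L^4\epsilon^2e^{CL^2\epsilon}$. For small $\epsilon$, the Gaussian decay in $k$ absorbs the last factor. Altogether,

$$\int(\sqrt p-\sqrt q)_+^2\le C\epsilon+C\sum_kL^6e^{-ck^2}\int_\epsilon^\pi\frac{\epsilon^2}{s^2}\,ds\le C\epsilon.$$

## Appendix C: Derivation of the Window Response

We prove Lemma 6. Let $\Phi(h)=\mathbb E\,\Psi\big(\log(\exp(h)\nu)/r\big)$. For $|h|\le r$, the integrand and its derivatives vanish unless $|\log\nu|\le Cr$. By (11), this event has probability $O(r)$.

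The second derivatives of the integrand are $O(r^{-2})$, so those of $\Phi$ are $O(1/r)$. Also $\Phi(0)=0$, because $\Psi$ is odd and $\nu^{-1}$ has the same law as $\nu$. It remains to show that $\mathrm D\Phi(0)=J+O(r)$.

On the event above, the derivative of $h\mapsto\log(\exp(h)\nu)$ at zero is $I+O(r)$. Hence

$$\mathrm D\Phi(0)=r^{-1}\,\mathbb E\,\mathrm D\Psi(\log\nu/r)+O(r).$$

Write $\eta=\omega\zeta$ with $\zeta=(1,a)$, so that $(\omega,a)$ has density $\omega^2\varphi(\omega\zeta)$. By (1), $\log\nu=(\omega-2\pi k)\zeta$ when $|\omega-2\pi k|<\pi$. The branch $k=0$ contributes $O(r^2)$, and the other branches contribute

$$\sum_{k\ne0}\int_{\mathbb R^2}\int_{-1}^1\mathrm D\Psi(s\zeta)\,(2\pi k+rs)^2\varphi\big((2\pi k+rs)\zeta\big)\,ds\,da.$$

Replacing $2\pi k+rs$ by $2\pi k$ changes the weight by at most $Cre^{-ck^2|\zeta|^2}$, and hence changes the sum by $O(r)$. Finally, $\int s\chi'(s)\,ds=-1$ gives

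$$\int\mathrm D\Psi(s\zeta)\,ds=\frac1{|\zeta|}\Big(I-\frac{\zeta\zeta^\top}{|\zeta|^2}\Big),$$

which yields (4).

Every integrand in (4) is positive semidefinite. On $\{k=1,\ |a|\le1\}$ the scalar weight is at least $c$, and no nonzero vector is parallel to $(1,a)$ for more than one $a$. Therefore $J\succeq cI$.
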